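# Barren plateaus survive the optimization of a constant fraction of all gates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Variational quantum algorithms (VQAs) train a randomly initialized circuit by adjusting its gates. Zhang, Zhu, Liu and Wang showed that even the best adjustment of one local gate changes the cost exponentially little. We determine how many gates must be optimized jointly to make substantial progress. For all-to-all circuits of polynomial depth $D$, the answer is a constant fraction of all gates. Below this fraction, an optimizer with full knowledge of the circuit and unlimited precision leaves the fidelity exponentially small and the energy density near its infinite-temperature value. The proof controls moments of order $D\log D$, beyond the order $D$ supplied by design theorems for Haar-gate circuits. Connectivity is essential: on a chain, a vanishing fraction $\Theta(1/\log D)$ of the gates is necessary and sufficient.

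---

A VQA minimizes the expectation value of an observable over the gates of a quantum circuit [1]. At a random initialization, gradients of this cost are typically exponentially small in the number of qubits [2]. Such barren plateaus also obstruct gradient-free methods [3] and adaptive methods that receive noisy cost values [4,5]. Good solutions are confined to narrow gorges [6].

These results concern what an optimizer can detect. Zhang, Zhu, Liu and Wang [7] asked what it can achieve. They proved that the entire variation range of the cost over one local unitary is exponentially small when the circuit before or after it is a 2-design. Training, however, changes many gates, and each new value depends on all the others. After one update the surrounding circuit is no longer random. The question left open is how many gates must be optimized together before the plateau can be left.

The established approach to such questions combines a high-order unitary design with a union bound [8,9]. Aaronson and Zhang [10] used it to bound the number of optimized layers needed to make a random circuit peaked. Following the spectral gap bounds of [11,12], Li [13] proved that $N$ Haar gates on $n$ qubits form relative-error designs of the optimal order $\Theta(N/n)$, both on a chain and on independently chosen pairs. Describing a continuous gate to the necessary accuracy takes about $\log D$ bits, so this order controls only a fraction $1/\log D$ of the gates. A similar logarithm appears in the direct complexity bound of [14]. Designs of higher order have been obtained from engineered circuits with correlated gates [15].

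In this work we remove the logarithm for all-to-all circuits of independent Haar gates. We also show that on a chain it cannot be removed, and for deep chains we determine how the variation range grows with the number of optimized gates.

## Results

**Limitations of joint optimization.** Throughout, $n$ is even and $\log$ has base 2. An *all-to-all circuit* of depth $D$ has $D$ independent layers. Each layer pairs the qubits by a uniformly random perfect matching and applies an independent Haar gate from $SU(4)$ to every pair. There are $N=nD/2$ gates $\mathbf g=(g_1,\dots,g_N)$. Training changes the gates and keeps the wiring. The cost is

$$C_{H,\rho}(\mathbf g)=\operatorname{tr}\big(H\,\mathbf U(\mathbf g)\rho\,\mathbf U(\mathbf g)^\dagger\big).$$

**Definition 1.** The *$k$-gate variation range* is

$$\Delta^{(k)}_{H,\rho}(\mathbf g)=\max_{\mathbf g'}C_{H,\rho}(\mathbf g')-\min_{\mathbf g'}C_{H,\rho}(\mathbf g'),$$

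where $\mathbf g'$ ranges over all lists that differ from $\mathbf g$ in at most $k$ positions.

Both the positions and the new gates may depend on the whole circuit. We can also let every other gate move a little. Let $\mathcal N_c(\mathbf g)$ consist of all $\mathbf g'$ for which some set $S$ of at most $cN$ positions satisfies

$$\sum_{j\notin S}\|g_j'-g_j\|_2^2\le nD^{c}.$$

Write $\bar A=2^{-n}\operatorname{tr}A$ for the value of $A$ in the maximally mixed state.

**Theorem 1.** *For every $\varepsilon\in(0,1)$ and $a\ge1$ there are $c>0$ and $D_0$ with the following property. Let $D_0\le D\le n^a$, and fix any state $\rho$ and any observable $A\ge0$. With probability at least $1-D^{-cN}$ over the all-to-all circuit,*

$$\max_{\mathbf g'\in\mathcal N_c(\mathbf g)}C_{A,\rho}(\mathbf g')\le 2^{\varepsilon n}\bar A. \tag{1}$$

*In particular, $\Delta^{(k)}_{A,\rho}\le2^{\varepsilon n}\bar A$ for all $k\le cN$.*

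The optimized gates may occur in every layer, so no intact random subcircuit need remain. Their number is optimal up to a constant. Replacing all gates that touch $2\varepsilon n$ chosen qubits by identities takes at most $4\varepsilon N$ replacements. It keeps those qubits in $|0\rangle$ and violates (1) for the corresponding projector.

Theorem 1 rests on the following moment bound.

**Theorem 2.** *For every $\varepsilon\in(0,1)$ and $a\ge1$ there are $c>0$ and $D_0$ such that, for $D_0\le D\le n^a$ and $t=\lfloor cD\log D\rfloor$, the all-to-all circuit satisfies*

$$\mathbb E\,|\langle\phi|\mathbf U|\psi\rangle|^{2t}\le2^{-(1-\varepsilon)nt}\qquad\text{for all unit vectors }\phi,\psi. \tag{2}$$

The order $D\log D$ is optimal, since Lemma S1 gives the lower bound $t^{-\mathcal O(N)}$ when $\phi=\psi$. The polynomial restriction on $D$ is also needed for (2). All the matchings coincide with probability at least $n^{-N}$, which forces $t=\mathcal O(D\log n)$.

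**Implications of Theorem 1.** Any gate-by-gate or block-by-block strategy obeys (1) until it has changed more than $cN$ distinct gates. This holds however often it revisits them and however precisely it evaluates the cost.

The theorem also constrains methods that move all the gates. Let $F=|\langle\phi|\mathbf U|\psi\rangle|^2$ and $\mathcal L=\ln(F+2^{-n})$. Suppose each iteration satisfies

$$\sum_j\|g_j^{\rm new}-g_j^{\rm old}\|_2^2\le \Lambda\,(\mathcal L^{\rm new}-\mathcal L^{\rm old}).$$

One example is a full sweep in which each gate exactly maximizes $\mathcal L-\Lambda^{-1}\|g-g^{\rm old}\|_2^2$. Another is gradient ascent on $\mathcal L$ with step at most $\Lambda/2$ and Armijo parameter $1/2$, which permits exponentially large learning rates for $F$.

The total increase of $\mathcal L$ is at most $n$. By Cauchy–Schwarz, $i$ iterations therefore give squared displacement at most $i\Lambda n$. So more than $D^c/\Lambda$ full iterations are needed to exceed fidelity $2^{-(1-\varepsilon)n}$, even in exact arithmetic.

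Finally, take the optimized gates to be the last $\lfloor cD\rfloor$ layers. The expected peak weight is then exponentially small. This proves the decay conjectured by Aaronson and Zhang [10, Conjecture 3.1] for all-to-all wiring and a sufficiently small constant ratio of optimized to random layers.

**Application on representative VQAs.** We consider the three tasks studied in [7].

*Variational quantum eigensolver (VQE).* Let $\hat H=\sum_i(X_iX_{i+1}+Y_iY_{i+1}+Z_iZ_{i+1})$ on a ring. Convexity of $\ln\operatorname{tr}\exp$, applied to its three Ising parts, gives $2^{-n}\operatorname{tr}e^{\beta\hat H}\le2e^{9\beta^2n/2}$. Take $A=e^{\pm\beta\hat H}$ with $\beta=\sqrt{s/n}$ and $s\ge1$. Jensen's inequality shows that

$$\langle A\rangle\le2^s\bar A\ \text{ for both signs}\quad\Longrightarrow\quad|\langle\hat H\rangle|\le6\sqrt{ns}. \tag{3}$$

Thus $|\langle\hat H\rangle|\le6\sqrt\varepsilon\,n$ throughout $\mathcal N_c(\mathbf g)$, whereas the ground energy is at most $-n$.

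*Quantum autoencoder.* If $m$ qubits are discarded, their fidelity with $|0^m\rangle$ stays below $2^{\varepsilon n-m}$. Compression by a constant factor therefore requires changing a constant fraction of the gates.

*Quantum state learning (QSL).* The fidelity with a fixed pure target stays below $2^{-(1-\varepsilon)n}$. This holds even if the target equals the input, so that the ansatz contains a perfect solution.

**The role of connectivity.** Now consider $D$ alternating brickwork layers of Haar gates on an open chain, so that $N=\Theta(nD)$. Take $|0^n\rangle$ as the input and as the QSL target.

**Proposition 3.** *There is a constant $C_0$ such that, for large $n$, each of the following holds on the chain with probability $1-2^{-\Omega(D)}$.*

*(a) Let $C_0\log n\le D\le2^{n/C_0}$. The least number of replacements that can give fidelity $1/2$ is $\Theta(N/\log D)$. Optimizing a fixed set of $\mathcal O(N/\log D)$ gates can give fidelity $1$, or energy within $\mathcal O(n/\log D)$ of the ground energy of $\hat H$.*

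*(b) Let $n^4\le D\le2^{n/C_0}$ and $C_0D\le k\le N/\log D$. With $s=k\log D/D$,*

$$\Delta^{(k)}_{\rm QSL}=2^{-n+\Theta(s)},\qquad\Delta^{(k)}_{\rm VQE}=\Theta(\sqrt{ns}).$$

The limitations in Proposition 3 follow from Li's design theorem [13]. The matching constructions cut the chain into strips. Related partitions were used for initialization in [16]. Since the chain is a design of order $\Theta(D)$, part (a) shows that this design property alone cannot imply Theorem 1.

## Discussion

We have shown that the limitation found in [7] for one gate extends, for fidelities and energy densities, to a constant fraction of an all-to-all circuit. Deep chains and deep all-to-all circuits both approach 2-designs. Nevertheless, the fraction of gates that must be trained tends to zero for the first and stays positive for the second. The variation range detects a difference that the 2-design property misses.

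Our constants are small and not explicit, so the results are asymptotic. They do not exclude success after sufficiently long training of all gates. The exact critical fraction remains open, as do the cases of superpolynomial depth and higher-dimensional lattices.

## Methods

**Sketch of the proofs of Theorems 1 and 2.** We follow the averaged vector $\mathbb E\,\psi^{\otimes t}\otimes\bar\psi^{\otimes t}$ through the circuit. Two layers shrink it by $t^{-\Omega(n)}$ unless it has appreciable weight on small representations of many random blocks. Measuring all $2t$ copies turns this exception into a classical condition: many products of columns of a sign array must have small signed sums.

The main step shows that only about the square root of the total number of arrays satisfy this condition. It combines an anticoncentration recursion of Rao and Yehudayoff [17], one-inclusion prediction [18], and conditioning to remove correlations [19]. Positivity then lets us choose a suitable measurement basis separately for each state in the average. Finally, a mean-value inequality converts moments into maxima.

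**Sketch of the proof of Proposition 3.** Cutting one bond costs $\mathcal O(D)$ replacements and isolates $\Theta(\log D)$ qubits, which can then be reset. For the energy, we spread their purity over the whole chain, reversing the idea of algorithmic cooling [20].

## References

1. M. Cerezo et al., Nat. Rev. Phys. **3**, 625 (2021).
2. J. R. McClean et al., Nat. Commun. **9**, 4812 (2018).
3. A. Arrasmith et al., Quantum **5**, 558 (2021).
4. J. Napp, arXiv:2203.06174.
5. E. R. Anschuetz and B. T. Kiani, Nat. Commun. **13**, 7760 (2022).
6. A. Arrasmith, Z. Holmes, M. Cerezo and P. J. Coles, Quantum Sci. Technol. **7**, 045015 (2022).
7. H.-K. Zhang, C. Zhu, G. Liu and X. Wang, *Fundamental limitations on optimization in variational quantum algorithms*, arXiv:2205.05056.
8. F. Brandão, A. Harrow and M. Horodecki, Commun. Math. Phys. **346**, 397 (2016).
9. F. Brandão et al., PRX Quantum **2**, 030316 (2021).
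10. S. Aaronson and Y. Zhang, arXiv:2404.14493.
11. C.-F. Chen et al., arXiv:2406.07478.
12. T. Baer and J. Haah, arXiv:2607.20919.
13. Zhi Li, *Unstructured random circuits form unitary designs quickly*, arXiv:2612.28380.
14. Zhi Li, *One gate at a time: complexity growth in random quantum circuits*, arXiv:2609.17457.
15. Zimu Li et al., *High-order unitary designs with optimal gate count and depth*, arXiv:2612.39543.
16. T. L. Patti, K. Najafi, X. Gao and S. F. Yelin, arXiv:2012.12658.
17. A. Rao and A. Yehudayoff, *Anticoncentration and the exact gap-Hamming problem*, SIAM J. Discrete Math. **36** (2022).
18. D. Haussler, N. Littlestone and M. Warmuth, Inf. Comput. **115**, 248 (1994); D. Haussler, J. Combin. Theory A **69**, 217 (1995).
19. P. Raghavendra and N. Tan, Proc. SODA (2012).
20. L. Schulman and U. Vazirani, Proc. STOC (1999).
21. F. Ricci and E. M. Stein, J. Funct. Anal. **78**, 56 (1988).

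---

# Supplementary Information

Note 1 collects tools, and Note 2 proves the counting bound. Note 3 proves Theorems 1 and 2 without using any circuit design theorem. Note 4 proves Proposition 3.

## Supplementary Note 1: Preliminaries

Let $|\cdot|$ denote Haar measure on products of $SU(4)$. The ball $\mathcal B_\delta=\{u\in SU(4):\|u-I\|_2\le\delta\}$ has measure $\Theta(\delta^{15})$ for $\delta\le4$. We write $h$ for binary entropy.

**Lemma S1** (Mean value). *Fix a wiring and put $f=C_{A,\rho}$ with $A\ge0$. Let $S$ be a set of $k$ positions, let $\mathcal D\subseteq SU(4)^S$ be compact, and let $0<\delta\le1$. For Haar gates and $t\ge1$,*

$$\mathbb E\max_{\mathbf g'\in\mathbf g\mathcal D}f(\mathbf g')^t\le e^{kt\delta^2/2}\,\frac{|\mathcal D\mathcal B_\delta^S|}{|\mathcal B_\delta|^k}\;\mathbb Ef(\mathbf g)^t.$$

*For $\mathcal D=SU(4)^S$ and $\delta=t^{-1/2}$, the prefactor is at most $(\mathcal O(t^8))^k$.*

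**Proof.** The ball is invariant under conjugation and inversion, so its mean is $xI$ with $x\ge1-\delta^2/8$. The matrix $X(\mathbf g)=A^{1/2}\mathbf U(\mathbf g)\rho^{1/2}$ is linear in each gate. Its mean over $\mathbf g'\mathcal B_\delta^S$ is therefore $x^kX(\mathbf g')$. Since $f^t=\|X\|_2^{2t}$ is convex in $X$,

$$f(\mathbf g')^t\le x^{-2kt}|\mathcal B_\delta|^{-k}\int_{\mathcal D\mathcal B_\delta^S}f(\mathbf g\mathbf u)^t\,d\mathbf u$$

for all $\mathbf g'\in\mathbf g\mathcal D$. Take expectations and use Haar invariance. ∎

The next lemma is a standard form of smoothing [21]. Quantitative versions for brickwork circuits appear in [13].

**Lemma S2.** *For each even $w$ there are $C_w,\alpha>0$ such that the following holds. In any irreducible representation of $SU(2^w)$ of dimension $R$, the average $M_w$ of two Haar brickwork layers on a path of $w$ qubits has norm at most $C_wR^{-\alpha}$.*

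**Proof.** The operator $(M_w^\dagger M_w)^j$ averages the representation over the image of Haar measure under a multiplication map from copies of $SU(4)$ to $SU(2^w)$. By exact universality, this map is onto for some $j=j(w)$. By Sard's theorem, its normal Jacobian $\mathcal J$ is not identically zero. Since $\mathcal J^2$ is real analytic on a compact connected manifold, $\Pr[\mathcal J<x]=\mathcal O(x^b)$ for some $b>0$.

The fibers are real algebraic sets of bounded degree in a bounded region, so their regular parts have bounded volume. By the coarea formula, the part of the measure with $\mathcal J\ge x$ has an image of density $\mathcal O(1/x)$. Plancherel's formula then gives

$$\|M_w\|^{2j}=\mathcal O\big(x^b+(xR)^{-1/2}\big).$$

Take $x=R^{-1/2}$. ∎

**Lemma S3** (Flat bases). *For each $\ell$ there is a finite family of orthonormal bases of $\mathbb C^{2^\ell}$ with the following property. For any state on $m$ cells of $\ell$ qubits, one can choose a basis from the family on each cell so that every joint outcome has probability at most $(2\ell/2^\ell)^m$.*

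**Proof.** By Carathéodory's theorem there is a finite weighted unitary $\ell$-design. Draw the bases independently from it. The $\ell$-th moment of each basis projector is the symmetric projector divided by $\binom{2^\ell+\ell-1}{\ell}$. Hence the outcome probabilities satisfy $\mathbb E\sum_zp(z)^\ell\le(2^\ell\ell!/2^{\ell^2})^m$. Choose bases that do not exceed this mean and take $\ell$-th roots. ∎

A set $U\subseteq\{\pm1\}^d$ *shatters* $W\subseteq[d]$ if its projection to $W$ is all of $\{\pm1\}^W$. We need a weighted version of the prediction rule of [18].

**Lemma S4.** *Let $\lambda$ be a probability measure on $[d]$. Suppose every set shattered by $U$ has weight at most $\zeta$. Then there is a rule for guessing each coordinate from the other coordinates such that, for every $u\in U$, the wrongly guessed coordinates have weight at most $2\zeta$.*

**Proof.** Join points that differ only in coordinate $i$ by an edge of weight $\lambda_i$. Take a nonempty $U'\subseteq U$ and regard its points as subsets of $[d]$.

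A down-shift in coordinate $i$ removes $i$ from each member unless the result is already present. It preserves cardinality and creates no new shattered set. Inspection of two-dimensional faces shows that it does not decrease the number of edges in any direction. Repeated shifts end in a downward-closed family whose members are all shattered by $U$. The total edge weight of this family is $\sum_W\lambda(W)\le\zeta|U'|$.

Thus every $U'$ has a vertex of weighted degree at most $2\zeta$. Delete such vertices from $U$ one at a time. To guess a coordinate, choose the completion that lies in $U$. If both do, choose the one deleted later. Errors at $u$ occur only along edges present when $u$ was deleted. ∎

The following lemma adapts the recursion of Rao and Yehudayoff [17].

**Lemma S5.** *For $0<\zeta<\beta\le1$ there is $\gamma>0$ such that the following holds. Let $q$ be an odd prime and $\omega=e^{2\pi i/q}$. Let $Y\in\{\pm1\}^T$ have all point probabilities at most $2^{-\beta T}$. There are sets $J(y)\subseteq[T]$ and functions $e_j(y,c_{>j})\in\mathbb F_q$ such that*

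$$\Pr\big[|J(Y)|<(\beta-\zeta)T\big]\le e^{-\gamma T/6}+2^{-\zeta T/2},$$

*and, for every $c\in\mathbb F_q^T$,*

$$\big|\mathbb E\,\omega^{c\cdot Y}\big|^2\le\mathbb E\prod_{j\in J(Y)}\Big(1-\frac\gamma{q^2}\,\mathbf 1[c_j\ne e_j(Y,c_{>j})]\Big). \tag{S1}$$

**Proof.** Choose $\gamma<1/6$ with $h(3\gamma)\le\zeta/2$. Let $p_\pm$ be the conditional probabilities of $Y_j=\pm1$ given $Y_{<j}=y_{<j}$. Put $j\in J(y)$ when $p_+p_-\ge\gamma$.

At a step outside $J$, the less likely value has probability below $2\gamma$. By a Chernoff bound, it is taken at more than $3\gamma T$ such steps with probability at most $e^{-\gamma T/6}$. A string is determined by the positions of these steps and by its successive values on $J$. So at most $2^{(\beta-\zeta+h(3\gamma))T}$ remaining strings have $|J|<(\beta-\zeta)T$. This proves the first bound.

For the second, put $f_j(y_{<j})=\mathbb E[\omega^{\sum_{i\ge j}c_iY_i}\mid y_{<j}]$ and $z_\pm=\omega^{\pm c_j}f_{j+1}(y_{<j},\pm1)$. Then

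$$|f_j|^2=p_+|z_+|^2+p_-|z_-|^2-p_+p_-|z_+-z_-|^2.$$

As $c_j$ ranges over $\mathbb F_q$, the relative phase of $z_+$ and $z_-$ takes $q$ equally spaced values. So for all but at most one value of $c_j$, which we call $e_j$,

$$|z_+-z_-|\ge\sin(\pi/q)\max|z_\pm|\ge q^{-1}\max|z_\pm|.$$

If there is no exceptional value, choose $e_j$ arbitrarily. The value $e_j$ depends only on $y_{<j}$ and $c_{>j}$. Iterating from $j=1$ gives (S1). ∎

## Supplementary Note 2: Counting balanced arrays

Fix signs $\sigma_1,\dots,\sigma_T$. A *column* is a vector in $\{\pm1\}^T$. A collection of columns $(s_i)_{i\in B}$ is *$R$-balanced* if

$$\Big|\sum_{j=1}^T\sigma_j\prod_{i\in F}s_{i,j}\Big|\le R\qquad\text{for every nonempty }F\subseteq B.$$

One way to obtain balance is to pair rows of opposite sign and make paired rows equal. This leaves $T/2$ free bits per column. We show that no substantially larger family is often balanced, first for independent columns and then in general.

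**Lemma S6.** *Let $\varepsilon,\eta\in(0,1/10]$ and $\beta=1/2+\varepsilon$. There are an integer $r$ and $\tau\in(0,\eta)$ such that the following holds for large $T$. Let $d=\lceil T^\eta\rceil$, and let $Y,s_1,\dots,s_d$ be independent columns with all point probabilities at most $2^{-\beta T}$. Call an $r$-set $B\subseteq[d]$ good if $Y$ together with $(s_i)_{i\in B}$ is $T^\tau$-balanced. Then*

$$\Pr\big[\text{more than a fraction }T^{-\tau}\text{ of the }r\text{-sets are good}\big]\le2^{-T^{1-3\eta}}. \tag{S2}$$

**Proof.** Choose $\zeta\in(0,1/6)$ with $\zeta+h(3\zeta)\le\varepsilon$, and set

$$r_0=\lceil2/\eta\rceil,\quad r=\lceil2r_0/\zeta\rceil,\quad\delta=\zeta/20,\quad\tau=2^{-r-4}\eta\delta,\quad K=\lceil T^{1-3\eta}\rceil.$$

Choose a prime $q\in[T^\eta,2T^\eta]$.

*Step 1: reduction to a packing.* Call $(B_1,\dots,B_K)$ a packing if its $r$-sets intersect pairwise in fewer than $r_0$ points. A random $r$-set meets a given one in at least $r_0$ points with probability at most $2^r(r/d)^{r_0}=\mathcal O(T^{-2})$. On the event in (S2), $K$ independent random $r$-sets therefore form a packing of good sets with probability at least $(T^{-\tau}/2)^K$. So the probability in (S2) is at most

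$$(2T^\tau)^K\max_{\text{packings}}\Pr[B_1,\dots,B_K\text{ are good}]. \tag{S3}$$

Fix a packing. Let $\mathcal F$ consist of all subsets of its members, so that $|\mathcal F|\le2^rK$. For $u\in\{\pm1\}^d$ define

$$\chi(u)=\Big(\prod_{i\in F}u_i\Big)_{F\in\mathcal F}\in\mathbb F_q^{\mathcal F},\qquad\lambda_i=\frac{\#\{l:i\in B_l\}}{rK}.$$

If $\lambda(W)>\zeta$, more than $\zeta K/2$ of the sets $B_l\cap W$ have size at least $\zeta r/2\ge r_0$. These sets are distinct. Their monomials are linearly independent on any set that shatters $W$. Hence

$$\dim\operatorname{span}\chi(U)\le\zeta K/2\quad\Longrightarrow\quad U\text{ shatters no set of weight above }\zeta. \tag{S4}$$

*Step 2: Fourier inversion.* Let $u_j=(s_{1,j},\dots,s_{d,j})$ be the $j$-th row. If all $B_l$ are good, the vector $\sum_j\sigma_jY_j\chi(u_j)$ lies in a fixed set of at most $(3T^\tau)^{2^rK}$ values. Take $\xi$ uniform in $\mathbb F_q^{\mathcal F}$ and put $c_j=\sigma_j\,\xi\cdot\chi(u_j)$. Fourier inversion and Cauchy–Schwarz give

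$$\Pr[\text{all }B_l\text{ are good}]\le(3T^\tau)^{2^rK}\Big(\mathbb E_{s,\xi}\big|\mathbb E_Y\omega^{c\cdot Y}\big|^2\Big)^{1/2}. \tag{S5}$$

Apply Lemma S5, and fix $y$ for which $J=J(y)$ has size at least $(\beta-\zeta)T$. Define

$$G_j(\xi)=\prod_{l\in J,\ l>j}\Big(1-\frac\gamma{q^2}\mathbf 1[c_l\ne e_l]\Big),\qquad Z_j=\mathbb E_\xi G_j(\xi).$$

We claim that

$$\Pr_s\big[Z_0\ge q^{-\delta K}\big]\le d\,2^{-\varepsilon T}. \tag{S6}$$

*Step 3: most rows in $J$ lie in sets of low rank.* Let $\mu_j$ be the law of $\xi$ with density $G_j/Z_j$. For $j\in J$ with $Z_j\ge q^{-\delta K}$, put

$$U_j=\big\{u:\ \mu_j[\sigma_j\,\xi\cdot\chi(u)=e_j]\ge3/4\big\}.$$

Otherwise put $U_j=\emptyset$. The set $U_j$ depends only on $y$ and the rows after $j$.

Suppose $U_j$ contains $x$ points with linearly independent images under $\chi$. By Markov's inequality, at least half of the corresponding linear forms in $\xi$ share a value with $\mu_j$-probability at least $1/2$. For uniform $\xi$ the forms are independent and uniform, so this event has probability at most $2^xq^{1-x/2}$. The density of $\mu_j$ is at most $q^{\delta K}$. For $q\ge16$ it follows that

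$$x\le4\delta K+8\le\zeta K/2.$$

By (S4), Lemma S4 applies to $U_j$.

Now assume $Z_0\ge q^{-\delta K}$, so that every $Z_j$ obeys the same bound. Each $j\in J$ with $u_j\notin U_j$ satisfies $Z_{j-1}\le(1-\gamma/(4q^2))Z_j$. The number of such $j$ is therefore at most

$$4\gamma^{-1}\delta Kq^2\ln q=\mathcal O(T^{1-\eta}\log T)\le\zeta T.$$

*Step 4: one column can be compressed.* Apply the guessing rule for $U_j$ to each row $j\in J$. The total weighted error is at most $2\zeta T+\zeta T$. So some column $i$ has at most $3\zeta T$ errors.

Given $y$ and the other columns, $s_i$ can be reconstructed in the order $j=T,\dots,1$ from its entries outside $J$ and its set of errors. This leaves at most $2^{(1-\beta+\zeta+h(3\zeta))T}$ possibilities. By independence each has conditional probability at most $2^{-\beta T}$, for a total of at most $2^{-\varepsilon T}$. A union bound over $i$ proves (S6).

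Since $K\log q=o(T)$, Lemma S5 and (S6) bound the expectation in (S5) by $2q^{-\delta K}$. Thus (S3) is at most

$$\sqrt2\,(2T^\tau)^K(3T^\tau)^{2^rK}\,T^{-\eta\delta K/2}.$$

As $(1+2^r)\tau\le\eta\delta/8$, this is at most $2^{-K}$ for large $T$. ∎

**Lemma S7.** *Let $\varepsilon\in(0,1/10]$ and $a\ge1$. There are an integer $L$ and $\tau,\kappa>0$ such that the following holds for large $T$ and every multiple $m\ge T^{1/a}$ of $L$. Let $\mathcal X$ be the set of arrays $(s_1,\dots,s_m)$ for which a uniformly random partition of $[m]$ into $L$-sets has all parts $T^\tau$-balanced with probability at least $T^{-\kappa m}$. Then*

$$|\mathcal X|\le2^{(1/2+4\varepsilon)Tm}.$$

**Proof.** Take $\beta,r,\tau,d$ from Lemma S6 with $\eta=1/(10a)$. Put $L=\lceil2r/\varepsilon\rceil$ and $\kappa=\varepsilon\tau/(4L)$. Suppose the bound fails, and draw an array uniformly from $\mathcal X$.

*Conditioning.* The columns are exchangeable, so the entropies $H_i=H(s_{i+1}\mid s_1,\dots,s_i)\in[0,T]$ are nonincreasing. By telescoping, some $p\le\varepsilon m$ satisfies $H_p-H_{p+d}\le dT/(\varepsilon m)$.

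Condition on the first $p$ columns, and let $\nu$ be the law of one further column. The expected relative entropy between the law of the next $d+1$ columns and $\nu^{\otimes(d+1)}$ is

$$\sum_{i=0}^d(H_p-H_{p+i})\le\frac{d^2T}{\varepsilon m}=\mathcal O(T^{1-8\eta}). \tag{S7}$$

Call an index $i>p$ *rare* if $\nu(s_i)\le2^{-\beta T}$. Call an $(r+1)$-set *marked* if its indices are rare and its columns are balanced. Among the next $d+1$ indices, consider the $(r+1)$-sets containing $p+1$. Let $\mathcal E$ be the event that more than a fraction $T^{-\tau}$ of them are marked.

The restriction of $\nu$ to rare values extends to a probability measure with all masses at most $2^{-\beta T}$. Coupling to this measure and applying Lemma S6 shows that $\mathcal E$ has probability at most $2^{-T^{1-3\eta}}$ under the product law. For any laws $P,Q$,

$$P(\mathcal E)\log\frac1{Q(\mathcal E)}\le D_{\rm KL}(P\|Q)+1.$$

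Together with (S7), this gives $\Pr[\mathcal E]=\mathcal O(T^{-5\eta})$ under the true law. By exchangeability, the expected fraction of marked $(r+1)$-subsets of $[m]$ is at most $2T^{-\tau}$. With probability at least $2/3$ that fraction is at most $6T^{-\tau}$.

*Many columns are rare.* Given the first $p$ columns, fewer than $2^{\beta T}$ values are not rare. The number of arrays with fewer than $\varepsilon m$ rare indices is therefore at most

$$2^m\,2^{(\beta+2\varepsilon)Tm}<|\mathcal X|/2.$$

So some array in $\mathcal X$ has at least $\varepsilon m$ rare indices and marked fraction at most $6T^{-\tau}$. Fix this array.

*Balanced partitions are too unlikely.* In any partition, the parts with at most $r$ rare indices hold at most $\varepsilon m/2$ of them. Hence at least $\varepsilon m/(2L)$ parts have more than $r$ rare indices. If all parts are balanced, each of these contains a marked set.

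A sequence of $m$ independent uniform indices is a permutation with probability at least $e^{-m}$. Comparing with such a sequence, the probability that all parts are balanced is at most

$$e^m\,2^m\big(2^L\cdot6T^{-\tau}\big)^{\varepsilon m/(2L)}<T^{-\kappa m}.$$

This contradicts membership in $\mathcal X$. ∎

## Supplementary Note 3: Proofs of Theorems 1 and 2

Put $T=2t$ and

$$\pi(g)=g^{\otimes t}\otimes\bar g^{\otimes t},\qquad\psi^{(t)}=\psi^{\otimes t}\otimes\bar\psi^{\otimes t}.$$

The Haar average of $\pi$ over a gate on the pair $e$ is an orthogonal projector $P_e$. The average over one layer is the self-adjoint contraction $M=\mathbb E P_{\mathcal M}$, where $P_{\mathcal M}=\prod_{e\in\mathcal M}P_e$.

A *mixture* is a vector $v=\mathbb E\psi^{(t)}$ for a random unit vector $\psi$. The operator $M$ maps mixtures to mixtures. We will use the positivity

$$\langle\phi^{(t)},\psi^{(t)}\rangle=|\langle\phi|\psi\rangle|^{2t}\ge0. \tag{S8}$$

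**Lemma S8.** *Let $\varepsilon\in(0,1/20)$ and $a\ge1$. There is $\kappa'>0$ such that, for large $t$ with $2t\le n^a$, every mixture $v$ satisfies*

$$\|M^2v\|\le t^{-\kappa'n}\|v\|+2^{n/2}\,2^{-(1-13\varepsilon)nt/2}.$$

**Proof.** Choose an even $\ell$ with $\log(2\ell)\le\varepsilon\ell$. Take $L,\tau,\kappa$ from Lemma S7 with parameters $\varepsilon$ and $a+1$. Set

$$w=\ell L,\qquad b=\lfloor(1-2\varepsilon)n/w\rfloor,\qquad m=bL.$$

For large $t$ we have $m\ell\ge(1-3\varepsilon)n$ and $m\ge T^{1/(a+1)}$. All constants below depend only on $\varepsilon$ and $a$.

For a set $B$ of $w$ qubits, let $\Pi_B$ project onto the irreducible representations of dimension at most $T^\tau$ of the group $SU(2^w)$ acting on $B$.

*Step 1: from layers to blocks.* The union of two independent matchings $\mathcal M_1,\mathcal M_2$ consists of alternating cycles. Exposing the cycles in turn shows that their number is a sum of independent Bernoulli variables with means $1/(2i-1)$, $i\le n/2$. It is at least $j$ with probability at most $(1+\ln n)^j/j!$. So, except with probability $n^{-\Omega(n)}$, there are at most $\varepsilon n/w$ cycles.

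In that case, start each cycle at a uniformly random vertex, follow its $\mathcal M_1$ edge, and cut off as many consecutive paths of $w$ vertices as possible. This gives at least $(1-\varepsilon)n/w$ disjoint blocks. Let $M_B$ be the two-layer operator along the path $B$. No edge of $\mathcal M_1$ leaves a block, so all other projectors can be placed to the left of $\prod_BM_B$. Thus

$$\|P_{\mathcal M_2}P_{\mathcal M_1}v\|\le\Big\|\prod_BM_Bv\Big\|.$$

The operator $\prod_BM_B$ preserves the joint eigenspaces of the $\Pi_B$. If fewer than $b$ blocks have $\Pi_B=1$, at least $\varepsilon n/w$ have $\Pi_B=0$. By Lemma S2, the norm on these eigenspaces is at most $(C_wT^{-\alpha\tau})^{\varepsilon n/w}$.

The projector onto the other eigenspaces is at most the sum of $\prod\Pi_B$ over all subfamilies of $b$ blocks. There are at most $2^n$ subfamilies. By permutation symmetry, a random one is a uniformly random family $B_1,\dots,B_b$ of disjoint $w$-sets. Averaging gives

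$$\|M^2v\|\le T^{-\Omega(n)}\|v\|+2^{n/2}\Big\langle v,\mathbb E\prod_{i=1}^b\Pi_{B_i}\,v\Big\rangle^{1/2}. \tag{S9}$$

*Step 2: from blocks to arrays.* Generate $B_1,\dots,B_b$ by choosing $m$ disjoint cells of $\ell$ qubits and then partitioning the cells into $L$-sets. Fix the cells, and let $\Theta$ be the average of $\prod_i\Pi_{B_i}$ over the partition. Then $0\le\Theta\le I$.

Let $V$ be a choice of basis on each cell. Measure the first $t$ copies in these bases and the last $t$ in the conjugate bases. Each bit position $i\le\ell$ yields an array of $m$ columns in $\{\pm1\}^T$. Take $\sigma_j=1$ for $j\le t$ and $\sigma_j=-1$ otherwise.

For a nonempty set $F$ of cells in a block $B$, let $Q$ be the product of their $i$-th sign observables. It is a traceless Hermitian involution. The signed sum associated with $F$ is the measured eigenvalue of the generator $J_Q$, defined by $\pi(e^{\mathrm i\theta Q})=e^{\mathrm i\theta J_Q}$.

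Now $Q$ belongs to a Pauli triple spanning a copy of $\mathfrak{su}(2)$. An eigenvalue $x$ of $J_Q$ can therefore occur only in irreducible representations of dimension at least $|x|+1$. Hence the range of $\Pi_B$ is supported on outcomes for which $B$ is $T^\tau$-balanced in all $\ell$ arrays.

Let $\Gamma_V$ project onto the outcomes whose $\ell$ arrays all lie in $\mathcal X$. By the definition of $\mathcal X$,

$$\Theta\le T^{-\kappa m}I+\Gamma_V\qquad\text{for every }V. \tag{S10}$$

Suppose $V$ is flat for $\psi$ in the sense of Lemma S3. The $T$ copies in $\psi^{(t)}$ give independent outcomes, so Lemma S7 yields

$$\|\Gamma_V\psi^{(t)}\|^2\le|\mathcal X|^\ell\,2^{-(1-\varepsilon)m\ell T}\le2^{-(1-10\varepsilon)m\ell t}\le2^{-(1-13\varepsilon)nt}. \tag{S11}$$

*Step 3: choosing the basis for each state.* Assign to each $\psi$ its first flat choice $V$ from Lemma S3. This splits the mixture as $v=\sum_Vv_V$, with $2^{\mathcal O(n)}$ terms whose weights sum to one. By (S8), the terms have nonnegative inner products, so $\|v_V\|\le\|v\|$. Applying (S10) and (S11) to each term,

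$$\|\Theta^{1/2}v\|\le\sum_V\Big(T^{-\kappa m/2}\|v_V\|+\|\Gamma_Vv_V\|\Big)\le2^{\mathcal O(n)}T^{-\kappa m/2}\|v\|+2^{-(1-13\varepsilon)nt/2}.$$

This holds for every choice of cells. Insert it in (S9), and absorb $2^{\mathcal O(n)}$ by taking $t$ large. ∎

**Proof of Theorem 2.** Apply Lemma S8 with exponent $a+1$. Put $c=\kappa'/5$ and $j=\lfloor D/4\rfloor$. For large $D$ we have $D\le t\le n^{a+1}/2$, and hence $t^{-\kappa'nj}\le2^{-nt}$. Iterating the lemma gives

$$\|M^{2j}\psi^{(t)}\|\le3\cdot2^{n/2}\,2^{-(1-13\varepsilon)nt/2},$$

and the same bound holds for $\phi$. Therefore, for large $t$,

$$\mathbb E|\langle\phi|\mathbf U|\psi\rangle|^{2t}=\langle\phi^{(t)},M^D\psi^{(t)}\rangle\le9\cdot2^n\,2^{-(1-13\varepsilon)nt}\le2^{-(1-14\varepsilon)nt}.$$

Rescale $\varepsilon$. ∎

**Proof of Theorem 1.** Take $t=\lfloor c_1D\log D\rfloor$ from Theorem 2 and put $f=C_{A,\rho}$. Expand $A$ and $\rho$ in their eigenbases. Minkowski's inequality gives $\mathbb Ef^t\le(2^{\varepsilon n}\bar A)^t$.

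Write $\mathcal N_c(\mathbf g)=\mathbf g\mathcal D$. Apply Lemma S1 to all $N$ positions with $\delta^2=\varepsilon/D$, and average over the wiring. The exponential prefactor is $e^{\varepsilon nt/4}$.

To bound the volume ratio, assign to each $\mathbf u\in\mathcal D$ the integers $n_j=1+\lceil\|u_j-I\|_2/\delta\rceil$. Then $\mathbf u\mathcal B_\delta^N\subseteq\prod_j\mathcal B_{n_j\delta}$. Use $\|u_j-I\|_2\le4$ on the exceptional positions and concavity on the others to get

$$\sum_j\log n_j\le cN\log\Big(2+\frac4\delta\Big)+N\log\Big(2+\sqrt{2D^c/\varepsilon}\Big)\le cN\log D+\mathcal O_\varepsilon(N).$$

Since $\sum_{i\ge1}i^{-2}<2$, summing over the possible lists $(n_j)$ gives

$$\frac{|\mathcal D\mathcal B_\delta^N|}{|\mathcal B_\delta|^N}\le2^{\mathcal O(N)}\max\prod_jn_j^{17}\le2^{\mathcal O_\varepsilon(N)}D^{17cN}.$$

For $c=\min(\varepsilon c_1,1)/20$ and large $D$, this is at most $2^{\varepsilon nt}$. Hence

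$$\mathbb E\max_{\mathbf g'\in\mathcal N_c(\mathbf g)}f(\mathbf g')^t\le(2^{3\varepsilon n}\bar A)^t.$$

By Markov's inequality, the maximum of $f$ exceeds $2^{4\varepsilon n}\bar A$ with probability at most $2^{-\varepsilon nt}\le D^{-cN}$. Rescale $\varepsilon$. ∎

## Supplementary Note 4: Proof of Proposition 3

**Limitations.** We use the following case of [13, Theorem 2]. For large $n$ and $2\le t\le2^n$, the brickwork chain is a unitary $t$-design with relative error $1/2$ after $\mathcal O(t+\log n)$ layers.

In our range we may therefore take $t=\Theta(D)$. The Haar moment $\binom{2^n+t-1}{t}^{-1}$ of a fidelity and Minkowski's inequality give $\mathbb E\,C_{A,\rho}^t\le2(t\bar A)^t$. Apply Lemma S1 to each of the $\binom Nk$ sets of positions, and then apply Markov's inequality. With probability $1-2^{-\Omega(D)}$, every circuit obtained by at most $k$ replacements satisfies

$$\log\frac{C_{A,\rho}}{\bar A}\le\mathcal O\Big(\log D+\frac kD\log\frac{eDN}k\Big). \tag{S12}$$

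If $k$ is a sufficiently small multiple of $N/\log D$ and $C_0$ is large, the right side is at most $n/2$. This proves necessity in (a). In the range of (b) the right side is $\mathcal O(s)$. Together with (3), this gives both upper bounds in (b).

**Construction for (a).** Put $w=\lfloor\frac15\log D\rfloor$ and divide the chain into strips with lengths in $[w,2w)$. Replace every gate between two strips by the identity. This takes at most $D$ replacements per strip and leaves each strip in a pure state.

Any unitary on a strip is a product of $\mathcal O(w16^w)$ nearest-neighbour gates. It can be implemented in the last $\mathcal O(w16^w)$ layers of the strip with $\mathcal O(w^216^w)=o(D)$ replacements. So $2D$ replacements per strip, at fixed positions, prepare any product of strip states. The total is $\mathcal O(N/\log D)$.

Resetting all the strips gives fidelity 1. Preparing each in the ground state of its internal Hamiltonian gives energy within $\mathcal O(n/w)$ of the ground energy.

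**Construction for (b).** Reserve the last $\lfloor D/n\rfloor\ge n^3$ layers, which contain at most $D$ gates. Before them, isolate and reset $\lfloor k/(3D)\rfloor$ strips of length $w$ at the left end. Including the reserved gates, this uses at most $k$ replacements. It produces $s'=\Theta(s)$ clean qubits, with $s'\le n/30$. By increasing $C_0$ we can make $s'$ exceed any fixed multiple of $\log n$.

For QSL, flip the other qubits so that their most likely string becomes zero. The fidelity is then at least $2^{s'-n}$. Flipping one clean qubit makes it zero. Hence $\Delta^{(k)}_{\rm QSL}\ge2^{s'-n}$.

For VQE, choose disjoint neighbouring pairs among the other qubits. Arrange them in $\lfloor s'/2\rfloor$ groups of equal odd size $x=\Theta(n/s)$. Let $z_i=\pm1$ be the value of $Z\otimes Z$ on pair $i$. In the reserved layers, do the following.

1. Apply a uniformly random Pauli operator to the qubits that are not clean. On average they become maximally mixed.
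2. For each group, compute the majority of its $z_i$ into a fresh clean qubit. If the majority is positive, flip one qubit of every pair in the group. The computation uses $\mathcal O(\log n)$ further clean qubits as a counter, which is uncomputed before the flips.
3. Apply a uniformly random Pauli operator to the originally clean qubits.

This takes $\mathcal O(n^2\operatorname{polylog}n)$ nearest-neighbour gates, so it fits in the reserved layers.

The averaged output is diagonal. It is also invariant under flipping both qubits of any chosen pair, and under flipping any unpaired qubit. Thus only the terms $z_i$ contribute to the energy. Each group contributes $-\mathbb E|z_1+\dots+z_x|=-\Omega(\sqrt x)$, where the signs are independent and uniform. Some choice of the Pauli operators therefore gives energy $-\Omega(\sqrt{ns})$.

On the other hand, a uniformly random Pauli operator on all qubits gives mean energy zero, so some choice gives nonnegative energy. Hence $\Delta^{(k)}_{\rm VQE}=\Omega(\sqrt{ns})$. ∎
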